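# A Memoryless Rank-1 Policy Update with Õ(ε⁻²) Sample Complexity and a Lower Error Floor, without Smooth Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Huo et al. (2026) show that a policy update based on a rank-1 inverse Fisher matrix comes within $\varepsilon$ of an approximation floor after $\tilde O(\varepsilon^{-4})$ trajectories. We give an update with the same $O(d)$ memory that needs $\tilde O(\varepsilon^{-2})$ trajectories, for the last iterate and with high probability. It samples two trajectories per step on average and carries only the parameter from step to step. Earlier methods with this exponent require smooth scores. Ours requires only that the values of the policy class be close to those of some class satisfying the usual assumptions, and it inherits the floor of that class. The class being trained may be non-differentiable and Fisher-degenerate, and may have spurious local maxima. In an example where the earlier floor is a constant, ours is exponentially small.

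## 1 Introduction

Policy gradient methods optimize a non-concave objective, so their global guarantees depend on the structure of the policy class. The usual analysis comes from the natural policy gradient (Kakade, 2001). It assumes a bounded and Lipschitz score, a non-degenerate Fisher matrix, and a transferred approximation error of at most $\varepsilon_{\rm bias}$ (Agarwal et al., 2021; Liu et al., 2020).

Inverting the Fisher matrix is expensive. Huo et al. (2026) replace it by a damped rank-1 matrix, which they invert with the Sherman–Morrison formula. Their main theorem bounds the average optimality gap by $\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)+\varepsilon$ after $\tilde O(\sigma^2(1-\gamma)^{-2}\varepsilon^{-4})$ trajectories, where $\sigma^2$ is the gradient variance.

Later and earlier methods reach $\varepsilon^{-2}$ through variance reduction or an inner regression loop. Under the same assumptions they share two limitations with that theorem. They need a smooth score, which excludes ReLU networks. Their floor is also at least the gap at the worst stationary point, however shallow that point is.

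We remove both limitations with a different rank-1 update, which makes the iterates a reversible Markov chain. Our contributions are as follows.

1. We prove an $\tilde O(\varepsilon^{-2})$ bound for an update with no momentum, stored gradient or inner loop. The exponent is optimal under our assumptions. The best bound we know for such updates is $\tilde O(\varepsilon^{-3})$.
2. The smoothness, Fisher and compatibility assumptions are needed only for a nearby reference class, which the algorithm never sees. The last two are needed only on one component of a superlevel set.
3. The floor is that of the reference class, plus a term linear in the distance to it. We give an example where the earlier floor is at least $1/7$ and ours is exponentially small.
4. In the setting of Huo et al., the dependence on the horizon is $(1-\gamma)^{-3.5}$, against $(1-\gamma)^{-4}$ in the best bound we know.

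## 2 Related Work

**Global convergence rates.** Table 1 lists the closest guarantees. The strongest is that of Cesani et al. (2026), who assume a bounded, mean-square Lipschitz score and weak gradient domination. Our bound has a larger polynomial dependence on the dimension and the Fisher condition number than theirs. Our landscape condition also does not follow from weak gradient domination alone, although it does follow from the assumptions of Huo et al.

| Method | Trajectories | Smooth score in the trained class | Additional machinery |
|---|---|---|---|
| Huo et al. (2026) | $\varepsilon^{-4}$ | required | large batches |
| Yuan et al. (2022) | $\varepsilon^{-3}$ | required | none |
| Fatkhullin et al. (2023) | $(1-\gamma)^{-6}\varepsilon^{-2}$ | required | Hessian-aided momentum |
| Mondal and Aggarwal (2024) | $\varepsilon^{-2}$ | required | inner loop |
| Cesani et al. (2026) | $(1-\gamma)^{-4}\varepsilon^{-2}$ | required | recursive gradient estimate |
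| Corollary 1 | $(1-\gamma)^{-3.5}\varepsilon^{-2}$ | not required | accept/reject test |

*Table 1. Bounds under Fisher non-degeneracy and compatibility. Logarithms and parameters not displayed are suppressed.*

**Uniform assumptions.** Naskar et al. (2026) show that if the usual assumptions hold on all of $\mathbb R^d$, then every parameter already meets the floor. They prove an $\tilde O(\varepsilon^{-2})$ bound for an exploratory natural gradient under other conditions, which are not comparable with ours. In view of their observation we work on a superlevel set, and we prove that the iterates stay in it.

**Markov chains for optimization.** The closest analysis is by Y. Zhang et al. (2017). They bound the hitting time of Langevin dynamics using a vector field with controlled divergence. They also note that the bound survives uniformly small perturbations, in the manner of Holley and Stroock (1987). We borrow both ideas. Annealing for approximately convex functions is due to Belloni et al. (2015) and, for errors proportional to the gap, to Mangoubi and Vishnoi (2018). Our $L^2$ argument follows the spectral-profile method (Goel et al., 2006). What we add is that Fisher non-degeneracy and compatibility supply a Lipschitz field, and that such a field gives the sharp exponent for the last iterate of an implementable chain.

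**Exact acceptance from noisy data.** The Poisson coin used below is classical (Beskos et al., 2006), and related devices give exact Metropolis-type samplers (Gonçalves et al., 2017; R. Zhang et al., 2020). The square-root acceptance rule appears in Zanella (2020), and the mixture weights are defensive importance sampling (Owen and Zhou, 2000). Metropolis policy search has been proposed before, for example by Trabucco et al. (2019).

## 3 Preliminaries

**Markov decision process.** We consider a discounted MDP with initial distribution $\rho$, discount $\gamma\in(0,1)$ and rewards $|r(s,a)|\le R$. Policies have positive, jointly measurable densities $\pi_\theta(a|s)$, with $\theta\in\mathbb R^d$. The expected discounted return is $J(\theta)$, and $J^\star$ is the value of an optimal policy $\pi^\star$.

**Trajectories.** A trajectory starts from $\rho$ and stops after an independent number $T$ of actions, where $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$. Let $\mathbb P_\theta$ be its law and $r_{\rm last}$ its last reward. The last state-action pair has the discounted occupancy law $\nu_\theta$, so
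$$J(\theta)=\mathbb E_\theta[r_{\rm last}]/(1-\gamma).$$

**Fisher matrix and the Sherman–Morrison update.** For a differentiable class, the score is $\ell_\theta=\nabla_\theta\log\pi_\theta(a|s)$ and the Fisher matrix is $F(\theta)=\mathbb E_{\nu_\theta}[\ell_\theta\ell_\theta^\top]$. The update of Huo et al. moves along $(\lambda I+\ell\ell^\top)^{-1}g$, where $\ell$ is a sampled score and $g$ is a policy gradient estimate.

## 4 A Reversible Rank-1 Update

### 4.1 Matrix-Free Update

The update has an inverse temperature $\beta$, a clipping scale $B$, and a radius $h=2/(\beta B)$.

To compare parameters $x$ and $y$, we sample one trajectory from $\frac12(\mathbb P_x+\mathbb P_y)$ and compute
$$
\Lambda=\sum_{t<T}\log\frac{\pi_y(a_t|s_t)}{\pi_x(a_t|s_t)},\qquad
Y=\frac{2\tanh(\Lambda/2)\,r_{\rm last}}{1-\gamma},\qquad
X=\operatorname{clip}_{[-1,1]}\frac{Y}{Bh}. \tag{1}
$$
A *comparison coin* for $(x,y)$ lands heads with probability $(1+X)/2$.

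> **Algorithm 1.** Draw $\theta^0$ uniformly from the ball of radius $h$ around $\theta_{\rm init}$. For $k=0,\dots,K-1$:
>
> 1. Draw $z$ uniformly from the ball of radius $h$ around $0$, and draw $n\sim\mathrm{Poisson}(2)$.
> 2. Toss $n$ independent comparison coins for $(\theta^k,\theta^k+z)$.
> 3. If none lands tails, set $\theta^{k+1}=\theta^k+z$. Otherwise set $\theta^{k+1}=\theta^k$.

The algorithm uses $O(d)$ memory and $2K$ trajectories in expectation. It evaluates the policy but never differentiates it.

For intuition only, suppose that $J$ is smooth and average over $\pm z$. To leading order, the step has mean $\frac{\beta}{2e}zz^\top\nabla J$ and second moment $\frac1e zz^\top$. The same rank-1 matrix therefore preconditions the gradient and shapes the noise, as in a reversible diffusion.

### 4.2 Convergence Analysis

The assumptions are stated formally in Appendix A.2.

Assumption 1 asks that log-likelihood ratios be sub-Gaussian with scale $G\|x-y\|$. It is weaker than a bounded score.

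Assumption 2 concerns a $C^1$ reference function $\bar J$, a floor $b\ge0$, and the excess gap
$$\Delta=J^\star-b-\bar J.$$
On one connected component $\Theta$ of $\{\Delta<D\}$, it requires
$$
|J-\bar J|\le\delta,\qquad \Delta\le v^\top\nabla\bar J, \tag{2}
$$
for some $L$-Lipschitz vector field $v$ with $\|v\|\le C$.

Given an accuracy $\varepsilon$ and a failure probability $\zeta\in(0,1]$, set
$$
\beta=\frac{256\,d(L+u)}{\varepsilon},\qquad
B=\frac{3uRG}{(1-\gamma)^{3/2}},\qquad
K=\left\lceil\frac{2^{23}\,dB^2C^2\beta}{\varepsilon}\right\rceil, \tag{3}
$$
where $u\ge2$ satisfies
$$
u\ge\log\frac{6K\beta R}{(1-\gamma)\zeta}. \tag{4}
$$
Since $K$ and $\beta$ grow polynomially in $u$, we can take $u$ logarithmic in the problem parameters.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le2R/(1-\gamma)$. Suppose that $\theta_{\rm init}\in\Theta$, that $\Delta(\theta_{\rm init})\le D-\varepsilon$, and that*
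$$\delta\le\frac{\varepsilon}{256\,d(L+u)}.$$
*Then, with probability at least $1-\zeta$, Algorithm 1 satisfies*
$$
J^\star-J(\theta^k)\le b+\varepsilon\,\frac Kk\qquad\text{for all }1\le k\le K.
$$
*In particular, the last iterate has gap at most $b+\varepsilon$. The expected number of trajectories is*
$$
2K=\tilde O\!\left(\frac{d^2(1+L)R^2G^2C^2}{(1-\gamma)^3\varepsilon^2}\right).
$$

Assumption 3 imposes the conditions of Huo et al. on a reference class $\bar\pi_\theta$ with value $\bar J$. These are a $G$-bounded and $M$-Lipschitz score, a Fisher lower bound $\mu_F$, and a transfer error $\varepsilon_{\rm bias}$. The last two are needed only on $\Theta$.

**Corollary 1.** *Let $\pi_\theta$ satisfy Assumption 1, let $\bar\pi_\theta$ satisfy Assumption 3, and let $|J-\bar J|\le\delta$ on $\Theta$. Then Assumption 2 holds with*
$$
b=\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma},\qquad C=\frac G{\mu_F},\qquad L=\frac{3G^2M+G^4(1-\gamma)^{-1/2}}{\mu_F^2}.
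$$
*Hence, for $\varepsilon$, $\delta$ and $\theta_{\rm init}$ as in Theorem 1, we have $J^\star-J(\theta^K)\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+\varepsilon$ with probability at least $1-\zeta$. The expected number of trajectories is*
$$
\tilde O\!\left(\frac{d^2R^2G^6(M+G^2)}{\mu_F^4(1-\gamma)^{3.5}\,\varepsilon^2}\right).
$$

The setting of Huo et al. is the case $\bar\pi=\pi$, $\delta=0$ and $\Theta=\mathbb R^d$. Taking $\zeta=(1-\gamma)\varepsilon/(2R)$ and averaging Theorem 1 over $k$ gives
$$
J^\star-\frac1K\sum_{k=1}^K\mathbb E J(\theta^k)\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+\varepsilon(2+\log K).
$$
After rescaling $\varepsilon$ by a logarithm, this is their conclusion with $\varepsilon^{-2}$ in place of $\varepsilon^{-4}$. The factor $d$ introduces no new parameter, because $d\mu_F\le\operatorname{tr}F\le G^2$.

Any other reference class may be used instead. If it is within total variation $\tau$ of $\pi_\theta$ at every state and parameter, then coupling the trajectories gives $\delta\le2R\tau/(1-\gamma)^2$. No derivatives of the two classes need to be close.

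With restarts, the discrepancy may also be proportional to the current gap. Write $\Delta_+=\max(\Delta,0)$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, with the first inequality in (2) weakened to $|J-\bar J|\le\delta+\kappa\Delta_+$. Suppose that $D\le4R/(1-\gamma)$, $\theta_{\rm init}\in\Theta$ and $\Delta(\theta_{\rm init})\le D/2$. Let $\varepsilon=2^{-m}D$ for an integer $m\ge1$, and choose $u$ and $K$ for accuracy $\varepsilon$ and failure probability $\zeta/m$. If*
$$\max(\kappa,\delta/\varepsilon)\le\frac1{1024\,d(L+u)},$$
*then $m$ consecutive runs with accuracies $D/2,D/4,\dots,\varepsilon$ end with gap at most $b+\varepsilon$, with probability at least $1-\zeta$. They use $O(K)$ trajectories in expectation.*

**Proposition 1.** *Under Assumptions 1 and 2 with $b=\delta=L=0$, $R=G=1$, $C=4$ and $\gamma=1/2$, any algorithm that reaches gap $\varepsilon\le1/16$ with probability $3/4$ needs $\Omega(\varepsilon^{-2})$ trajectories in expectation on some instance.*

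All proofs are in the appendix.

### 4.3 A Toy Problem

Consider one decision state, followed by an absorbing state with zero reward. The policy is the same at both states. At the decision state, action $0$ has reward $-1$ and actions $1,\dots,4$ have reward $0$. For $0<\omega\le1/10$, let
$$
\bar q(x)=\frac1{2+4e^x},\qquad q(\theta)=\bar q\big(\theta-2\omega\sin(\theta/\omega-\pi/3)\big),
$$
$$
\pi_\theta(0)=q(\theta),\qquad \pi_\theta(j)=\frac{1-q(\theta)}4\Big(1+\tfrac12\cos(\theta+j\pi/2)\Big),\quad j=1,\dots,4.
$$
Then $J^\star=0$ and $J=-q$. We start at $\theta_{\rm init}=0$ and fix $\gamma$ and $\zeta$. Appendix A.5 verifies the following facts.

* The class satisfies the assumptions of Huo et al., with $G=4$ and $\mu_F=1/24$.
* The starting point is a strict local maximum with gap at least $1/7$. Every gradient-domination floor valid there, including $\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$, is therefore at least $1/7$.
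* The Sherman–Morrison update with the REINFORCE estimator never leaves this point.
* For small $\omega$, Corollary 2 reaches any gap $\varepsilon\ge e^{-c/\omega}$ with $\tilde O(\varepsilon^{-2})$ trajectories. The constant $c>0$ and the hidden constants do not depend on $\omega$.

Thus our guarantee is strictly stronger even on problems covered by the earlier assumptions. The example also shows that the Sherman–Morrison update itself cannot satisfy it.

## 5 Conclusion

A reversible rank-1 update attains the optimal exponent in $\varepsilon$ while storing only the policy parameter. Its guarantee is stable under small changes in the values of the policy class, which removes the need for a smooth score and can lower the floor. We have not optimized the numerical constants or the powers of $d$ and $G^2/\mu_F$, and we make no empirical claims.

## A Appendix

### A.1 Notations

Let $\mathcal B(x)$ be the ball of radius $h$ around $x$, and let $V_h$ be its volume. Define
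$$
W(x)=e^{-\beta(J^\star-b-J(x))},\qquad \|f\|_W^2=\int f^2W\,dx.
$$
The *ideal chain* proposes $y$ uniformly in $\mathcal B(x)$ and accepts it with probability
$$a(x,y)=e^{-1}\sqrt{W(y)/W(x)}.$$
Its transition operator is $P$, and its Dirichlet form is $\mathcal E(f)=\langle f,(I-P)f\rangle_W$.

The hypotheses of Theorem 1 give
$$
\beta\delta\le1,\qquad \beta\varepsilon\ge512,\qquad \frac{\beta R}{1-\gamma}\ge256. \tag{5}
$$

### A.2 Assumptions

**Assumption 1.** For all $s$, $x$ and $y$, the variable $Z=\log\frac{\pi_y(a|s)}{\pi_x(a|s)}$ with $a\sim\pi_x(\cdot|s)$ is integrable and satisfies
$$
\mathbb E\,e^{t(Z-\mathbb EZ)}\le e^{t^2G^2\|x-y\|^2/2}\qquad\text{for all }t\in\mathbb R.
$$

By Hoeffding's lemma, this holds whenever $\log\pi_\theta(a|s)$ is $G$-Lipschitz in $\theta$. It also holds for Gaussian policies with fixed covariance $\Sigma$ and mean $m_\theta(s)$, if $\Sigma^{-1/2}m_\theta(s)$ is $G$-Lipschitz in $\theta$.

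**Assumption 2.** There are a function $\bar J\in C^1(\mathbb R^d)$, numbers $b,\delta\ge0$ and $D>0$, and an $L$-Lipschitz field $v:\mathbb R^d\to\mathbb R^d$ with $\|v\|\le C$, such that (2) holds on a connected component $\Theta$ of $\{\Delta<D\}$. Enlarging $C$ if necessary, we take $CG\ge1$.

**Assumption 3.** The score $\ell_\theta$ of the class $\bar\pi_\theta$ satisfies $\|\ell_\theta\|\le G$ and is $M$-Lipschitz in $\theta$. Let $\bar J$, $F$ and $A_\theta$ be the value, Fisher matrix and advantage of this class. Put $b=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$, and let $\nu^\star$ be the occupancy law of $\pi^\star$. For some $D>0$, on a connected component $\Theta$ of $\{\Delta<D\}$,
$$
F(\theta)\succeq\mu_FI,\qquad
\mathbb E_{\nu^\star}\Big[\big(A_\theta-(1-\gamma)\,\ell_\theta^\top F(\theta)^{-1}\nabla\bar J(\theta)\big)^2\Big]\le\varepsilon_{\rm bias}.
$$

### A.3 Helper Lemmas

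**Lemma 1.** *Under Assumption 1,*
$$
\mathrm{TV}(\mathbb P_x,\mathbb P_y)\le\frac{G\|x-y\|}{2\sqrt{1-\gamma}},\qquad
|J(x)-J(y)|\le\frac{RG\|x-y\|}{(1-\gamma)^{3/2}}.
$$

*Proof.* Since $\mathbb Ee^Z=1$, Assumption 1 at $t=1$ gives
$$\mathrm{KL}\big(\pi_x(\cdot|s)\,\|\,\pi_y(\cdot|s)\big)=-\mathbb EZ\le G^2\|x-y\|^2/2.$$
A trajectory has $1/(1-\gamma)$ actions in expectation. The chain rule for KL divergence and Pinsker's inequality give the first bound. The second follows from $|r_{\rm last}|\le R$. ∎

Since $u\ge2$ and $\beta Bh=2$, Lemma 1 implies
$$
e^{-1/3}\le\frac{W(y)}{W(x)}\le e^{1/3}\quad\text{and}\quad\frac14\le a(x,y)\le\frac12\qquad\text{when }\|x-y\|\le h. \tag{6}
$$
The product $W(x)a(x,y)$ is symmetric, so the ideal chain is reversible with respect to $W$. It stays in place with probability at least $1/2$, so $0\preceq P\preceq I$ on $L^2(W)$. Consequently,
$$
\|Pf\|_W^2\le\|f\|_W^2-\mathcal E(f). \tag{7}
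$$

**Lemma 2.** *Algorithm 1 and the ideal chain can be coupled so that they agree for $K$ steps with probability at least $1-\zeta/2$.*

*Proof.* Fix $x,y$ with $\|x-y\|\le h$. The density of $\mathbb P_y-\mathbb P_x$ with respect to $\frac12(\mathbb P_x+\mathbb P_y)$ is $2\tanh(\Lambda/2)$. Hence $\mathbb EY=J(y)-J(x)$, and
$$a(x,y)=\exp\big(\mathbb EY/(Bh)-1\big).$$
The algorithm accepts with probability
$$
\mathbb E_{n}\Big[\Big(\frac{1+\mathbb EX}2\Big)^{n}\Big]=\exp(\mathbb EX-1).
$$
It remains to bound the effect of clipping.

Let $H=\lceil u/(1-\gamma)\rceil\le2u/(1-\gamma)$, so that $\Pr(T>H)\le e^{-u}$. Condition on the policy used and on a value $T\le H$. Each term of $\Lambda$ has conditional mean at most $G^2h^2/2$ in absolute value, and is conditionally sub-Gaussian with scale $Gh$. By the sub-Gaussian martingale inequality, with probability at least $1-2e^{-u}$,
$$
|\Lambda|\le Gh\sqrt{2Hu}+\frac{HG^2h^2}2\le\frac{3uGh}{\sqrt{1-\gamma}}.
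$$
The last step uses $Gh\le\sqrt{1-\gamma}$, which follows from (3) and (5).

Since $|Y|\le R|\Lambda|/(1-\gamma)$, we obtain $\Pr(|Y|>Bh)\le3e^{-u}$. Also $|Y|\le2R/(1-\gamma)$ always. Therefore
$$
\Big|\mathbb EX-\frac{\mathbb EY}{Bh}\Big|\le\frac{3e^{-u}\beta R}{1-\gamma}\le\frac{\zeta}{2K},
$$
by (4). The map $t\mapsto e^{t-1}$ is 1-Lipschitz on $[-1,1]$, so the acceptance probabilities differ by at most $\zeta/(2K)$. Couple the two chains step by step. ∎

By (2), (5) and continuity,
$$
e^{-1}e^{-\beta\Delta}\le W\le e\cdot e^{-\beta\Delta}\qquad\text{on }\overline\Theta. \tag{8}
$$
The next lemma is the main step. It shows that the chain cannot stay concentrated where the excess gap is large.

**Lemma 3.** *Let $t>0$ satisfy $\beta t\ge64\,dL$. Let $f\in L^2(W)$ vanish outside $\Theta$, and suppose that*
$$\int_{\{\Delta>t\}}f^2W\ge\tfrac12\|f\|_W^2.$$
*Then $\mathcal E(f)\ge\alpha t^2\|f\|_W^2$, where $\alpha=2^{-21}/(dB^2C^2)$.*

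*Proof.* Let $S$ be the flow of $\dot x=v(x)$ for the time
$$\eta=\frac{h}{2C\sqrt d}=\frac1{\beta BC\sqrt d}.$$
We have $\eta\le1$ by (3), (5) and $CG\ge1$. Also $\|Sx-x\|\le h/(2\sqrt d)$, and $S^{-1}$ is $e^{L\eta}$-Lipschitz.

**Step 1: the flow contracts the gap.** While a flow line from $x\in\Theta$ remains in $\Theta$, inequality (2) gives $\dot\Delta\le-\Delta$. Thus $\Delta$ stays at most $\Delta_+(x)<D$ along it. Since $\Delta=D$ on $\partial\Theta$, the line never leaves $\Theta$. Hence $S\Theta\subseteq\Theta$, and
$$
\Delta_+(Sx)\le e^{-\eta}\Delta_+(x)\le(1-\eta/2)\Delta_+(x).
$$

**Step 2: two weights.** On $\Theta$, define
$$W_0=e^{-\beta\Delta_+},\qquad W_1=e^{-dL\eta}\,W_0\circ S.$$
The Lipschitz bound on $S^{-1}$ implies, for every measurable $\varphi\ge0$,
$$
\int_\Theta(\varphi\circ S)\,W_1\le\int_\Theta\varphi\,W_0. \tag{9}
$$
By (8) and (6),
$$
W_0\le eW\le4W,\qquad W_1\le e^{4/3}W\le4W. \tag{10}
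$$
Step 1 and $e^x\ge1+x$ give
$$W_1\ge W_0\big(1+\eta\beta\Delta_+/2-\eta dL\big).$$
On $\Theta\cap\{\Delta>t\}$ we have $W_0\ge W/e$. Therefore
$$
\int_\Theta f^2(W_1-W_0)\ge\eta\Big(\frac{\beta t}{4e}-e\,dL\Big)\|f\|_W^2\ge\frac{\eta\beta t}{22}\|f\|_W^2. \tag{11}
$$

**Step 3: comparison with the Dirichlet form.** Let
$$\Phi(x)=\frac1{V_h}\int_{\mathcal B(x)}(f(x)-f(y))^2\,dy.$$
Reversibility and $a\ge1/4$ give $\mathcal E(f)\ge\frac18\int\Phi W$.

The balls $\mathcal B(x)$ and $\mathcal B(Sx)$ share at least half their volume. Indeed, each chord parallel to $Sx-x$ loses length at most $h/(2\sqrt d)$, and the central section of the ball has $(d-1)$-volume at most $\sqrt d\,V_h/h$. Average the inequality
$$(f(x)-f(Sx))^2\le2(f(x)-f(y))^2+2(f(y)-f(Sx))^2$$
over $y$ in the intersection. This gives $(f(x)-f(Sx))^2\le4\Phi(x)+4\Phi(Sx)$. By (9) and (10),
$$
\int_\Theta(f-f\circ S)^2W_1\le32\int\Phi W\le256\,\mathcal E(f). \tag{12}
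$$

**Step 4: conclusion.** By (9) and (10), both $f$ and $f\circ S$ have norm at most $2\|f\|_W$ in $L^2(\Theta,W_1)$. Using (9), Cauchy–Schwarz and (12),
$$
\int_\Theta f^2(W_1-W_0)\le\int_\Theta\big(f^2-(f\circ S)^2\big)W_1\le64\sqrt{\mathcal E(f)}\,\|f\|_W.
$$
Together with (11), this gives $\mathcal E(f)\ge(\eta\beta t/1408)^2\|f\|_W^2$. Finally, $\eta\beta=1/(BC\sqrt d)$ and $1408^2<2^{21}$. ∎

### A.4 Global Convergence of the Update

**Proof of Theorem 1.** By Lemma 2, it suffices to treat the ideal chain with failure probability $\zeta/2$. All its iterates up to time $K$ lie in the ball $\mathcal R$ of radius $(K+1)h$ around $\theta_{\rm init}$. This ball has volume $(K+1)^dV_h$.

**Bounding the exit probability.** By (8), every $x\in\partial\Theta$ satisfies
$$
W(x)\le e^{2-\beta\varepsilon}\,W(\theta_{\rm init}). \tag{13}
$$
With (5) and (6), this shows that $\mathcal B(\theta_{\rm init})\subseteq\Theta$.

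Let $p_k$ be the sub-probability density of $\theta^k$ on the event that $\theta^0,\dots,\theta^k\in\Theta$, and put $f_k=p_k/W$. Reversibility gives $f_{k+1}=\mathbf 1_\Theta Pf_k$. Since $P$ does not increase the supremum norm,
$$
\|Pf_k\|_\infty\le\|f_0\|_\infty\le\frac{e^{1/3}}{V_h\,W(\theta_{\rm init})}.
$$
A first exit lands within distance $h$ of $\partial\Theta$. At such points, (6) and (13) give $W\le e^{7/3-\beta\varepsilon}W(\theta_{\rm init})$. Summing $\int_{\mathcal R\setminus\Theta}(Pf_k)W$ over $k<K$ yields
$$
\Pr(\text{the chain leaves }\Theta\text{ by time }K)\le15(K+1)^{d+1}e^{-\beta\varepsilon}. \tag{14}
$$

**Bounding the $L^2$ norm.** One step increases the density pointwise by at most $1/V_h$, so $p_k\le(K+1)/V_h$. Define $t_k\in\mathbb R$ by
$$
\|f_k\|_W^2=\frac{6(K+1)}{V_h}\,e^{\beta t_k}.
$$
By (7), the sequence $t_k$ is non-increasing. By (8) and $\int p_k\le1$,
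$$
\int_{\{\Delta\le t_k\}}f_k^2W=\int_{\{\Delta\le t_k\}}\frac{p_k^2}{W}\le\frac{K+1}{V_h}e^{1+\beta t_k}\le\frac12\|f_k\|_W^2.
$$
If $t_k>\varepsilon/4$, then $\beta t_k\ge64\,dL$, and Lemma 3 applies. Combining it with (7) gives
$$t_{k+1}\le t_k-\alpha t_k^2/\beta.$$
As long as the sequence exceeds $\varepsilon/4$, it therefore satisfies $1/t_{k+1}\ge1/t_k+\alpha/\beta$. Since $K\ge4\beta/(\alpha\varepsilon)$,
$$
t_k\le\max\Big(\frac\varepsilon4,\frac\beta{\alpha k}\Big)\le\frac{\varepsilon K}{4k}\qquad(1\le k\le K). \tag{15}
$$

**Bounding the tail.** Let $E_k=\Theta\cap\mathcal R\cap\{\Delta>t_k+\varepsilon/4\}$. Cauchy–Schwarz and (8) give
$$
\int_{E_k}p_k\le\|f_k\|_W\Big(\int_{E_k}W\Big)^{1/2}\le5(K+1)^{(d+1)/2}e^{-\beta\varepsilon/8}.
$$
Sum over $1\le k\le K$ and add (14). The total failure probability is at most
$$20(K+1)^{2d}e^{-\beta\varepsilon/8}.$$
We have $\beta\varepsilon/8\ge32du$, and (4) and (5) imply $e^u\ge\max(K+1,40/\zeta)$. The total is therefore at most $\zeta/2$.

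Outside the failure event, (15) gives
$$
\theta^k\in\Theta\quad\text{and}\quad\Delta(\theta^k)\le\frac{\varepsilon K}{2k}\qquad(1\le k\le K). \tag{16}
$$
On $\Theta$ we have $J^\star-J\le b+\Delta+\delta$, and $\delta\le\varepsilon/2$. This proves the bound on the gap. The trajectory count follows from (3). ∎

**Proof of Corollary 1.** A bounded Lipschitz score makes $\bar J$ continuously differentiable (Liu et al., 2020). Define
$$\ell^\star(\theta)=\mathbb E_{\nu^\star}[\ell_\theta],\qquad v(\theta)=F(\theta)^{-1}\ell^\star(\theta)\quad(\theta\in\Theta).$$
The performance difference lemma (Kakade and Langford, 2002) states that $J^\star-\bar J=\mathbb E_{\nu^\star}[A_\theta]/(1-\gamma)$. Jensen's inequality and Assumption 3 then give
$$
J^\star-\bar J\le\frac{\sqrt{\varepsilon_{\rm bias}}}{1-\gamma}+v^\top\nabla\bar J\qquad\text{on }\Theta. \tag{17}
$$
This is the calculation behind weak gradient domination (Ding et al., 2022), stopped before $v$ is replaced by its norm.

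Clearly $\|v\|\le G/\mu_F=C$, and $CG\ge1$ because $\mu_F\le G^2$. The map $\ell^\star$ is $M$-Lipschitz.

Lemma 1, applied to $\bar\pi$, bounds the total variation between its occupancy laws. For a unit vector $w$, the function $(w^\top\ell_\theta)^2$ takes values in $[0,G^2]$ and is $2GM$-Lipschitz in $\theta$. Hence
$$
\|F(x)-F(y)\|\le\Big(2GM+\frac{G^3}{2\sqrt{1-\gamma}}\Big)\|x-y\|.
$$
For $x,y\in\Theta$,
$$
v(x)-v(y)=F(x)^{-1}\big[\ell^\star(x)-\ell^\star(y)+(F(y)-F(x))\,v(y)\big].
$$
Using $\mu_F\le G^2$ again, $v$ is $L$-Lipschitz on $\Theta$ with the stated $L$. Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and project the extension onto the ball of radius $C$. Assumption 2 follows, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Let $\varepsilon_j=2^{-j}D$, and use the same $u$ in every run. Condition (4) holds in each run because $K$ and $\beta$ are largest in the last one.

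Suppose that run $j$ starts at a point of $\Theta$ with $\Delta\le\varepsilon_j$, as run 1 does. Let $\Theta_j\subseteq\Theta$ be the component of $\{\Delta<2\varepsilon_j\}$ containing that point. On $\Theta_j$,
$$
|J-\bar J|\le\delta+2\kappa\varepsilon_j\le\frac{\varepsilon_j}{256\,d(L+u)}.
$$
Theorem 1 therefore applies with level $2\varepsilon_j$ and accuracy $\varepsilon_j$. By (16), with probability at least $1-\zeta/m$, the run ends in $\Theta_j$ with $\Delta\le\varepsilon_{j+1}$.

Induction and a union bound give the accuracy claim. The run lengths grow geometrically, so their sum is $O(K)$. ∎

**Proof of Proposition 1.** This is the standard two-point argument. Let $\xi\in\{\pm1\}$ be unknown and let $\varsigma$ be the logistic function. Take actions $a\in\{\pm1\}$ and $\pi_\theta(a)=\varsigma(a\theta)$.

From the initial state, action $a$ leads with probability $\frac12+4\varepsilon\xi a$ to a state that pays reward $1$ once. All other rewards are zero. Then
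$$J^\star-J(\theta)=4\varepsilon\,\varsigma(-\xi\theta).$$
Take $\bar J=J$, $D=3\varepsilon$, $\theta_{\rm init}=0$ and $v\equiv4\xi$. On $\Theta=\{\varsigma(\xi\theta)>1/4\}$ we have $vJ'=4\varsigma(\xi\theta)\Delta\ge\Delta$, so the assumptions hold.

Any parameter with gap at most $\varepsilon$ has sign $\xi$. Each trajectory contributes $O(\varepsilon^2)$ to the KL divergence between the two instances. By Wald's identity and data processing, identifying $\xi$ with probability $3/4$ requires $\Omega(\varepsilon^{-2})$ trajectories in expectation. ∎

### A.5 Detailed Derivation of the Toy Problem

Write $\phi(\theta)=\theta-2\omega\sin(\theta/\omega-\pi/3)$.

**The earlier assumptions hold.** We have $|\phi'|\le3$, $|(\log\bar q)'|\le1$ and $q<1/2$. Thus $\log q$ and $\log(1-q)$ are 3-Lipschitz. The logarithm of the cosine factor is 1-Lipschitz, so $G=4$. Differentiating once more gives $M=O(1/\omega)$.

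With $c_j=\frac14(1+\frac12\cos(\theta+j\pi/2))$,
$$
F(\theta)\ge(1-q)\sum_{j=1}^4\frac{(c_j')^2}{c_j}\ge\frac12\cdot\frac{2/64}{3/8}=\frac1{24}.
$$
Scores and advantages are bounded, so the gradient variance and the transfer error are finite.

**The earlier floor is constant.** We have $\phi'(0)=0$ and $\phi''(0)<0$, so $0$ is a strict local maximum of $J$. Its gap is $\bar q(\sqrt3\,\omega)\ge1/7$. Any inequality $J^\star-J\le b'+\chi\|\nabla J\|$ that holds at $0$ therefore has $b'\ge1/7$. By (17) with $\bar\pi=\pi$, this includes $b'=\sqrt{\varepsilon_{\rm bias}}/(1-\gamma)$.

The only action with nonzero reward has zero score at $0$. The reward-to-go REINFORCE estimate thus vanishes almost surely, and so does the Sherman–Morrison step.

**Corollary 2 applies.** Take $\bar J=-\bar q$, $b=\delta=0$, $D=1/3$ and $v\equiv3$, so that $L=0$. Then $\Delta(0)=1/6=D/2$ and $\Theta=\{4e^\theta>1\}$. On $\Theta$,
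$$
v\bar J'=3\bar q\,\frac{4e^\theta}{2+4e^\theta}\ge\bar q=\Delta.
$$
Since $|\phi(\theta)-\theta|\le2\omega$,
$$|J-\bar J|\le(e^{2\omega}-1)\Delta\le3\omega\Delta,$$
so we may take $\kappa=3\omega$.

For fixed $\gamma$ and $\zeta$, we can choose $u=O(\log(1/\varepsilon))$, independently of $\omega$. The condition $3\omega\le1/(1024u)$ then holds for all dyadic accuracies $\varepsilon\ge e^{-c/\omega}$, with $c>0$ sufficiently small. Rounding other accuracies down to a dyadic one changes only the constants. ∎
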